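# The Triangle Inequality can Replace the Potential Function in the Convergence Proof of the MinMax Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

The MinMax attack of Hsu, Chen, Lu, Liu and Yu generates adversarial examples by alternating a gradient step on the perturbation with a damped ascent step on a multiplier. Its convergence theorem bounds the squared stationarity measure by $O(1/\sqrt T)$. Existing proofs of such rates construct a potential function. In this paper, we give a short proof that needs none. The multiplier steps obey a one-line contraction, and the triangle inequality in $\ell_2$ turns this contraction into the estimate required by the usual descent argument. For a fixed mutual information estimator, we obtain the theorem as stated, with any constant in the step size. For an estimator that drifts by $\eta$ per iteration, we obtain $O(1/\sqrt T+\eta\sqrt T)$ and show that the second term is unavoidable. The original tolerance $\eta\sim1/\sqrt T$ is thus too large if $\eta$ bounds only the drift. We prove that it suffices if $\eta$ is a uniform approximation error.

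## 1 Introduction

Adversarial examples are commonly found by optimizing a similarity measure subject to an attack success criterion. Hsu et al. (2022) measure similarity with a mutual information neural estimator (MINE; Belghazi et al. 2018) and enforce the criterion through a multiplier that is updated along with the perturbation. Their Theorem 1 asserts that this MinMax algorithm drives the squared proximal gradient to $O(1/\sqrt T)$ in $T$ iterations.

Although the algorithm is simple, its analysis takes several pages. Each multiplier update can raise the objective, and the damping that limits this effect vanishes over time. The existing remedy adds time-dependent correction terms to the objective until the total nearly decreases at every iteration. We instead bound the accumulated increase once, over a whole window of iterations. Our contributions are the following.

- We give a self-contained convergence proof with no potential function, regularized value function or best-response map (Section 3.3).
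- We cover every step size $\alpha\sim1/\sqrt T$. The original proof needs the implied constant to be small.
- We determine how much the estimator may change between iterations (Table 1). One reading of the original statement is false, and for that reading we prove the sharp replacement.

| Estimator used at iteration $t$ | Does the rate $O(1/\sqrt T)$ follow? |
|---|---|
| One fixed function $I_\Theta$ | Yes, as originally stated |
| Uniformly within $\eta\sim1/\sqrt T$ of $I_\Theta$ | Yes, as originally stated |
| Only known to drift by at most $\eta$ per iteration | Yes for $\eta=O(1/T)$, and in general not otherwise |

*Table 1: Scope of the guarantee for $\alpha\sim1/\sqrt T$.*

## 2 Related Work and Background

### 2.1 Gradient Descent Ascent with Dual Damping

The MinMax attack is an instance of alternating gradient descent ascent with a regularized dual variable. Lu et al. (2020) and Xu et al. (2023) analyze such methods with potentials that contain weighted squares of the dual increments, and Hsu et al. (2022) follow this route. A second route tracks the value function of a strongly concave inner problem (Lin, Jin, and Jordan 2020). Yang et al. (2022) add the inner optimality gap to the value function, and Tapia-Riera, Castera, and Papadakis (2026) simplify the strongly concave analysis.

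The most streamlined treatment of the damped method that we know is by Li et al. (2026). Their Lyapunov function is twice the regularized value function minus the regularized objective. They state their rate for a fixed objective, constant damping and a sufficiently small dual step. These general analyses allow nonlinear dual problems, whereas we use the fact that the multiplier is a scalar multiplying a nonnegative function.

### 2.2 Small-Gain Arguments

Bounding the norm of each of two sequences by that of the other is the small-gain method of control theory (Zames 1966). Nedić, Olshevsky, and Shi (2017) use it in distributed optimization, and our proof has the same form. Comparing the projection inequalities of two consecutive dual steps is also a known device, found in Lu et al. (2020), Xu et al. (2023) and Hsu et al. (2022). We apply it to the step *before* clipping and leave the result unsquared. We then start the analysis at a time when the multiplier is almost at rest, which makes time-dependent weights unnecessary. The term $\eta T$ below plays the role of a variation budget (Besbes, Gur, and Zeevi 2015).

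## 3 Methodology

### 3.1 Attack Formulation and Algorithm

Fix a sample $x\in[0,1]^d$, a perturbation bound $\epsilon>0$ and a cap $\bar c>0$. Let
$$\Delta=\{\delta\in[-\epsilon,\epsilon]^d:\ x+\delta\in[0,1]^d\},\qquad \mathcal C=[0,\bar c].$$
Write $h(\delta)=f_x^+(x+\delta)\ge0$ for the positive part of the attack criterion. As in Hsu et al., $\nabla h=0$ wherever $h=0$. Write $I_t(\delta)=I_{\Theta_t}(x,x+\delta)$ for the estimator at iteration $t$, with the sign reversed for unsupervised attacks. The objective, minimized over $\delta\in\Delta$ and maximized over $c\in\mathcal C$, is
$$F_t(\delta,c)=c\,h(\delta)-I_t(\delta).$$

Put $h_t=h(\delta_t)$, $g_t=\nabla_\delta F_t(\delta_t,c_t)$ and $\gamma_t=t^{-1/4}$. From any $(\delta_1,c_1)\in\Delta\times\mathcal C$, the algorithm performs
$$\delta_{t+1}=P_\Delta[\delta_t-\alpha g_t],\qquad c_{t+1}=P_{\mathcal C}\big[c_t+\beta(h_{t+1}-\gamma_tc_t)\big],\tag{1}$$
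where $P$ denotes Euclidean projection. The original pseudocode omits the cap $\bar c$, but the original stationarity measure and proof both use it, and so do we.

### 3.2 Convergence Guarantee

The assumptions are those of Hsu et al.

- **A.1:** On $\Delta$, the function $h$ is $l_f$-Lipschitz, $\nabla h$ is $L_f$-Lipschitz, and each $\nabla I_t$ is $L_I$-Lipschitz.
- **A.2:** $|I_{t+1}(\delta_{t+1})-I_t(\delta_{t+1})|\le\eta$ for all $t$.

We also make explicit that the estimates are bounded: $|I_t|\le B$ on $\Delta$. For a fixed estimator this follows from compactness. For a changing one, the original proof uses boundedness tacitly when it treats the total change of its potential as a constant. Without a bound, A.2 would be empty, since adding constants to the $I_t$ can make $\eta=0$ without changing the iterates.

Stationarity is measured by the proximal gradient
$$\mathcal L_t=\big(\delta_t-P_\Delta[\delta_t-g_t],\ \ c_t-P_{\mathcal C}[c_t+h_t]\big).$$

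**Theorem 1.** *Fix $\beta>0$ and $0<a_0\le a$. Suppose A.1 and A.2 hold and (1) is run with $a_0\le\alpha\sqrt T\le a$. There is a constant $C$, independent of $T$ and $\eta$, such that*
$$\min_{t\le T}\|\mathcal L_t\|^2\ \le\ \frac2T\sum_{T/2<t\le T}\|\mathcal L_t\|^2\ \le\ \frac{C(1+\eta T)}{\sqrt T}.\tag{2}$$

The original formulation uses the first hitting time $T(\varepsilon')=\min\{t:\|\mathcal L_t\|^2\le\varepsilon'\}$.

**Corollary 1.** *In Theorem 1, let $T=T(\varepsilon')$. Then*
$$\|\mathcal L_{T(\varepsilon')}\|^2\le C/\sqrt{T(\varepsilon')},\tag{3}$$
*with $C$ independent of $\varepsilon'$, in each of the following cases:*

1. *All $I_t$ equal one function $I_\Theta$.*
2. *$\eta=O(1/T)$.*
3. *$\eta=O(1/\sqrt T)$, and $|I_t-I_\Theta|\le\eta/2$ on $\Delta$ for all $t$, where $I_\Theta$ is a fixed function with $L_I$-Lipschitz gradient.*

*Proof.* By the definition of $T(\varepsilon')$, the minimum in (2) is attained at $t=T$. This gives case 2. It also gives case 1, where A.2 holds with $\eta=0$. Case 3 is proved in the supplementary material (SuppMat 6.2). ∎

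Case 1 is the original theorem read literally, since its algorithm, objective and stationarity measure are all written with a single $I_\Theta$. Cases 2 and 3 allow the estimator to be retrained, as the original proof does. Section 4.1 shows that $\eta\sim1/\sqrt T$ in A.2 alone is then not enough.

### 3.3 Convergence Proof

We use that a projection onto a closed convex set $\mathcal X$ is nonexpansive, and that $P_{\mathcal X}z$ is the unique point of $\mathcal X$ satisfying
$$\langle z-P_{\mathcal X}z,\ y-P_{\mathcal X}z\rangle\le0\qquad\text{for all }y\in\mathcal X.\tag{4}$$
Let $s_t=\|\delta_{t+1}-\delta_t\|$. Denote the multiplier step before and after clipping by
$$u_t=\beta(h_{t+1}-\gamma_tc_t),\qquad v_t=c_{t+1}-c_t.$$
We count $u_t$ only when the multiplier moves: set $w_t=|u_t|$ if $v_t\ne0$, and $w_t=0$ otherwise.

**Lemma 1.** *If $t\ge2$ and $\beta\gamma_t\le1$, then*
$$|v_t|\le w_t\le(1-\beta\gamma_t)|v_{t-1}|+\beta|h_{t+1}-h_t|+\beta\bar c\,(\gamma_{t-1}-\gamma_t).$$

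*Proof.* We may assume $v_t\neq0$. Inequality (4) at step $t$ with $y=c_t$ gives $(u_t-v_t)v_t\ge0$. At step $t-1$ with $y=c_{t+1}$, it gives $(u_{t-1}-v_{t-1})v_t\le0$. Hence
$$v_t^2\le u_tv_t\le(u_t-u_{t-1}+v_{t-1})\,v_t.$$
The last bracket equals $(1-\beta\gamma_t)v_{t-1}+\beta(h_{t+1}-h_t)+\beta(\gamma_{t-1}-\gamma_t)c_{t-1}$. Divide by $|v_t|$. ∎

Let $p_t$ and $q_t$ be the norms of the two components of $\mathcal L_t$. The next lemma relates them to the steps taken. Its first half is standard (Beck 2017, Chapter 10).

**Lemma 2.** *If $\alpha\le1$, then $p_t\le s_t/\alpha$. Moreover, $0\le\beta q_{t+1}\le v_t+\beta\bar c\gamma_t$.*

*Proof.* Let $z=\delta_{t+1}+(\delta_t-\alpha g_t-\delta_{t+1})/\alpha$. By (4), $P_\Delta z=\delta_{t+1}$. Since $\|z-(\delta_t-g_t)\|=(1/\alpha-1)s_t$, nonexpansiveness gives $p_t\le s_t+(1/\alpha-1)s_t$.

Since $h\ge0$, we have $q_{t+1}=\min\{h_{t+1},\bar c-c_{t+1}\}$. If $c_{t+1}=\bar c$, then $q_{t+1}=0$ and $v_t\ge0$. Otherwise clipping did not lower the multiplier, so $v_t\ge u_t\ge\beta q_{t+1}-\beta\bar c\gamma_t$. ∎

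**Proof of Theorem 1.** Here we treat the case
$$4l_f^2\,a\le\beta.\tag{5}$$
It covers every step size allowed by the proof of Hsu et al., which requires $\frac1{2\alpha}>\frac{\beta l_f^2}2+\frac{2l_f^2}{\beta\gamma_T^2}$. SuppMat 6.1 removes the restriction.

Put $\gamma=T^{-1/4}$ and $L=\bar cL_f+L_I$. Constants in $O(\cdot)$ depend only on $a_0,a,\beta,\bar c,l_f,L,B,\max h$ and $\operatorname{diam}\Delta$. Since $\|\mathcal L_t\|\le\operatorname{diam}\Delta+\bar c$, bounded values of $T$ are absorbed into $C$. We may therefore assume $T\ge8$, $\sqrt2\beta\gamma\le1$, $\alpha\le1$ and $\alpha L\le1/2$.

*First, we choose the window.* Let $m$ minimize $v_t$ over the integers $t\in[T/4,T/2]$. There are at least $T/8$ such increments and their sum is at most $\bar c$, so $v_m\le8\bar c/T$. Lemma 2 gives $v_m\ge-\beta\bar c\gamma_m$. As $\gamma\le\gamma_t\le\sqrt2\gamma$ for $m\le t\le T$, we get $|v_m|=O(\gamma)$. From now on sums run over $m<t\le T$, and $\|z\|_*=(\sum z_t^2)^{1/2}$ for a real sequence $z$.

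*Second, we bound $w$ by $s$.* Apply the triangle inequality for $\|\cdot\|_*$ to Lemma 1, using $|h_{t+1}-h_t|\le l_fs_t$ and $\sum(\gamma_{t-1}-\gamma_t)\le\gamma_m$:
$$\|w\|_*\le(1-\beta\gamma)\big(\|w\|_*+|v_m|\big)+\beta l_f\|s\|_*+\beta\bar c\gamma_m.$$
Rearranging and dividing by $\beta\gamma$,
$$\|w\|_*\le\frac{l_f}{\gamma}\|s\|_*+O(1).\tag{6}$$

*Third, we bound $s$ by $w$.* By (4), $\langle g_t,\delta_{t+1}-\delta_t\rangle\le-s_t^2/\alpha$. The gradient of $F_t(\cdot,c_t)$ is $L$-Lipschitz, so the $\delta$-step lowers this function by at least $(1/\alpha-L/2)s_t^2$. Thus
$$\frac3{4\alpha}\|s\|_*^2\le\sum c_t(h_t-h_{t+1})+G,\qquad G:=\sum\big[I_t(\delta_{t+1})-I_t(\delta_t)\big].$$
By the definitions of $u_t$ and $v_t$,
$$c_t(h_t-h_{t+1})=(c_th_t-c_{t+1}h_{t+1})+\gamma_tc_tv_t+u_tv_t/\beta.$$
The first term telescopes to $O(1)$. The second sums to at most $\bar c^2/2$, because
$$2\gamma_tc_tv_t\le\gamma_t(c_{t+1}^2-c_t^2)\le\gamma_t(\bar c^2-c_t^2)-\gamma_{t+1}(\bar c^2-c_{t+1}^2).$$
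The third is at most $w_t^2/\beta$. By (6) and (5),
$$\frac{\|w\|_*^2}{\beta}\le\frac{2l_f^2\sqrt T}{\beta}\|s\|_*^2+O(1)\le\frac{\|s\|_*^2}{2\alpha}+O(1).$$
Consequently,
$$\frac{\|s\|_*^2}{4\alpha}\le G+O(1).\tag{7}$$

*Finally, we bound the proximal gradient.* A.2 gives $G\le2B+\eta T$. With $R=\sqrt{1+\eta T}$, inequalities (7) and (6) give $\|s\|_*=O(\gamma R)$ and $\|w\|_*=O(R)$. By Lemma 2,
$$\|p\|_*\le\frac{\|s\|_*}{\alpha}=O(T^{1/4}R),\qquad \|q\|_*\le\frac{|v_m|+\|w\|_*}{\beta}+\bar c\gamma_m\sqrt T=O(T^{1/4}R).$$
Hence $\sum\|\mathcal L_t\|^2=O(\sqrt T\,R^2)$. Since $m\le T/2$, this proves (2). ∎

## 4 Evaluation of the Guarantee

### 4.1 The Dependence on $\eta$ is Sharp

**Proposition 1.** *There is a fixed instance with bounded estimators that satisfies A.1, satisfies A.2 with $8\eta=\alpha=T(\varepsilon')^{-1/2}$, and has*
$$\sqrt{T(\varepsilon')}\,\|\mathcal L_{T(\varepsilon')}\|^2\to\infty\qquad\text{as }\varepsilon'\to0.$$
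*Moreover, whenever $0<8\eta\le\alpha\le1$, there is an instance with bounded estimators that satisfies A.1 and A.2 and has $\|\mathcal L_t\|^2=\eta/(2\alpha)$ for all $t$.*

*Proof.* See SuppMat 6.3.

The first assertion shows that (3) does not follow from A.1, A.2 and $\alpha\sim\eta\sim1/\sqrt T$ when the estimator changes. (Allowing $C$ to depend on $\varepsilon'$ would make (3) vacuous.) The second shows that the term $\eta\sqrt T$ in (2) has the right order. The examples concern what the assumptions imply, and make no claim about how a trained MINE behaves in practice.

The discrepancy arises near the end of the original proof. There the descent inequality is multiplied by a factor of order $\sqrt T$, but its term $C_2/\sqrt T$, which carries $\eta$, is left unmultiplied. Restoring the factor yields a bound of the same order as (2).

### 4.2 Comparison with Potential-based Proofs

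The original proof derives one inequality for the increase caused by a multiplier step and another for the squared increments. It then combines them with time-dependent weights, which brings in differences of both $1/\gamma_t$ and $\gamma_{t-1}/\gamma_t$.

Here Lemma 1 serves both purposes, because $w_t$ controls the increment $v_t$ as well as the increase $u_tv_t/\beta$. The choice of $m$ removes the weights: the damping varies by a factor of at most $\sqrt2$ on the window, and the starting term $|v_m|/\gamma$ is bounded. Unlike the value-function route, the argument never solves the regularized inner problem or studies how its solution depends on $\delta$ and $\gamma_t$.

## 5 Conclusion

We derived the convergence rate of the MinMax attack from a contraction of the multiplier steps, the triangle inequality and the standard descent estimate. The proof applies to every $\beta>0$ and every $\alpha\sim1/\sqrt T$. It also identifies the cost of retraining the estimator. The rate survives a drift of $O(1/T)$ per iteration, which cannot be relaxed, or a uniform approximation error of $O(1/\sqrt T)$.

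## 6 Supplementary Material

Sections 6.1 and 6.2 keep the notation of Section 3.3, but constants may also depend on $d$, $\epsilon$ and the function $h$. Both use the following form of Landau's inequality. If $|\varphi|\le M$ on $\Delta$ and $\nabla\varphi$ is $\Lambda$-Lipschitz, then
$$|\partial_i\varphi(\delta)|\le\frac{2M}{r}+\frac{\Lambda r}{2}\qquad\text{for }\delta\in\Delta,\quad 0<r\le\tfrac12\min\{\epsilon,1\}.\tag{8}$$
Indeed, each side of the box $\Delta$ has length at least $\min\{\epsilon,1\}$, so one of the points $\delta\pm re_i$ lies in $\Delta$. At that point, $|\varphi(\delta\pm re_i)-\varphi(\delta)\mp r\partial_i\varphi(\delta)|\le\Lambda r^2/2$.

### 6.1 Theorem 1 for an Arbitrary Step-Size Constant

We show that the multiplier moves only where $h$ is almost flat. The choice of $m$ did not use (5), so we keep it.

By (8), the gradients $\nabla I_t$ are uniformly bounded, so $s_t\le\alpha\|g_t\|=O(\gamma^2)$. Also $\gamma_{t-1}-\gamma_t=O(\gamma^2)$ for $m<t\le T$. Lemma 1 therefore gives a constant $K$ such that, on this window,
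$$|v_t|\le w_t\le(1-\beta\gamma)|v_{t-1}|+K\gamma^2.$$
By induction, $w_t\le\max\{|v_m|,K\gamma/\beta\}=O(\gamma)$. Hence $h_{t+1}=u_t/\beta+\gamma_tc_t=O(\gamma)$ whenever $v_t\ne0$.

The gradient $\nabla h$ is continuous on the compact set $\Delta$ and vanishes wherever $h$ does. It therefore tends to zero uniformly as $h\to0$. So there are numbers $l_T\to0$ such that
$$|h_{t+1}-h_t|\le\big(\|\nabla h(\delta_{t+1})\|+L_fs_t\big)s_t\le l_Ts_t$$
for all $t$ in the window with $v_t\ne0$. When $v_t=0$, we have $w_t=0$. Thus Lemma 1 holds throughout the window with $l_Ts_t$ in place of $|h_{t+1}-h_t|$, and (6) holds with $l_T$ in place of $l_f$. For large $T$ we have $4l_T^2a\le\beta$, so (7) and the rest of the proof follow as before. ∎

### 6.2 Proof of Corollary 1, Case 3

For large $T$, apply (8) to $\varphi=I_t-I_\Theta$ with $M=\eta/2=O(\gamma^2)$, $\Lambda=2L_I$ and $r=\gamma$. This gives $\|\nabla I_t-\nabla I_\Theta\|\le K\gamma$ on $\Delta$ for a constant $K$. Since $K\gamma s_t\le s_t^2/(8\alpha)+2K^2\alpha\gamma^2$ and $\alpha\gamma^2T\le a$,
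$$G\le I_\Theta(\delta_{T+1})-I_\Theta(\delta_{m+1})+\sum K\gamma s_t\le\frac{\|s\|_*^2}{8\alpha}+O(1).$$
Now (7) yields $\|s\|_*=O(\gamma)$, and the final step of Section 3.3 applies with $R=1$. This proves (3). The same bound holds if $\mathcal L_t$ is computed with $I_\Theta$ in place of $I_t$, because that changes $\mathcal L_t$ by at most $K\gamma$. ∎

### 6.3 Proof of Proposition 1

Take $d=1$, $x=1/2$ and $\epsilon=1$, so that $\Delta=[-1/2,1/2]$. Let $h\equiv0$, $\delta_1=c_1=0$ and $\alpha\le1$. For a nonincreasing sequence $\mu_t\in(0,1/4]$, set
$$I_t(\delta)=(-1)^{t+1}\mu_t\,\delta.$$
These functions are uniformly bounded and satisfy A.1. The iterates are $c_t=0$ and
$$\delta_{t+1}=\alpha\sum_{k=1}^t(-1)^{k+1}\mu_k\in[0,\alpha\mu_1].$$
No projection is active, either in (1) or in $\mathcal L_t$, because $|\delta_t|+\mu_t\le1/2$. Hence $\|\mathcal L_t\|=\mu_t$. Also
$$|I_{t+1}(\delta_{t+1})-I_t(\delta_{t+1})|=(\mu_t+\mu_{t+1})\,\delta_{t+1}\le2\alpha\mu_1^2,$$
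so A.2 holds with $\eta=2\alpha\mu_1^2$.

For the first assertion, take $\mu_t=t^{-1/8}/4$, which gives $\eta=\alpha/8$. Then $T=T(\varepsilon')$ is finite, does not depend on $\alpha$, and tends to infinity as $\varepsilon'\to0$. We may thus set $\alpha=T^{-1/2}$, and $\sqrt T\,\|\mathcal L_T\|^2=T^{1/4}/16\to\infty$. For the second assertion, take $\mu_t=\sqrt{\eta/(2\alpha)}$ for all $t$. ∎
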